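\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dt}{\Delta t}

\title{The time-step bias of Lipschitz-regularized generative particle algorithms: a sharp lower bound on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative particle algorithms move particles along the gradient of an $L$-Lipschitz discriminator, and a CFL heuristic suggests a time step $\dt\propto1/L$. We study the Kullback--Leibler algorithm with exact discriminators, in the limit of many data and many more particles. In this limit the bias is governed by $\kappa=L^2\dt$. On the line, for smooth targets with quadratic confinement and any atomless source of finite variance, a subsequent limit $L\to\infty$ at fixed $\kappa$ produces Fokker--Planck dynamics at a temperature between $\frac\kappa2\coth\frac\kappa2$ and $1+\frac\kappa2$. The correct temperature is $1$, and the lower bound is optimal. For the standard Gaussian target on the line we find the exact limiting Wasserstein error of the best source. For the standard Gaussian target in higher dimensions and singular sources, the CFL rule makes the second moment grow at least linearly in $L$.
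\end{abstract}

\section{Introduction and main results}

We determine how small the time-discretization error can be for the generative particle algorithm (GPA) of Gu, Birmpa, Pantazis, Rey-Bellet and Katsoulakis \cite{gu}, in a large-sample regime. The error acts as a rise in temperature. On the line, no choice of source brings this rise below an explicit amount. We first describe the algorithm and the question, and then our results and earlier work.

\paragraph{The Lipschitz-regularized KL divergence}
Let $\Gamma_L$ be the set of $L$-Lipschitz functions on $\R^d$, let $\cP_p$ be the set of probability measures with finite $p$-th moment, and let $W_p$ be the Wasserstein metric. For $P,Q\in\cP_1$, the divergence of \cite{dupuis,birrell} is
\[
D^{\Gamma_L}_{\rm KL}(P\|Q)=\sup_{\phi\in\Gamma_L}\big\{E_P[\phi]-\log E_Q[e^\phi]\big\}
=\inf_{\gamma}\big\{L\,W_1(P,\gamma)+D_{\rm KL}(\gamma\|Q)\big\}.
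\]
The supremum is attained by a \emph{discriminator} $\phi$, which we normalize by $E_Q[e^\phi]=1$. It is unique on the supports of $P$ and $Q$, and it satisfies
\begin{equation}\label{eq:opt}
E_P[\phi]-E_\gamma[\phi]=L\,W_1(P,\gamma),\qquad \gamma:=e^\phi Q;
\end{equation}
see \cite[Section 4]{dupuis}. Thus $\phi(x)-\phi(y)=L|x-y|$ on the support of every $W_1$-optimal coupling of $P$ and $\gamma$.

Our target is always $Q=e^{-V}dx$, where $V\in C^2$ and, for some $\alpha,\beta>0$,
\begin{equation}\label{eq:A}
\|\nabla^2V\|\le\beta,\qquad x\cdot\nabla V(x)\ge\alpha|x|^2-\beta .
\end{equation}
This allows nonconvex $V$, for instance finite Gaussian mixtures with a common covariance.

\paragraph{GPA with exact discriminators}
Draw i.i.d.\ data $y_1,\dots,y_N$ from $Q$, once, and call their empirical measure $\hat Q$. Draw $M$ i.i.d.\ particles from a source $P_0$, and let $\hat P_n$ be their empirical measure after $n$ steps. Let $\hat\phi$ be the discriminator of $(\hat P_n,\hat Q)$, and put $\hat\gamma=e^{\hat\phi}\hat Q$. As in \cite[Lemma 1]{gu}, we use the largest $L$-Lipschitz extension of $\hat\phi$ from the data. One step is
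\begin{equation}\label{eq:gpa}
x\longmapsto x-\dt\,\nabla\hat\phi(x),\qquad \hat\phi(x)=\min_j\{\hat\phi(y_j)+L|x-y_j|\}.
\end{equation}
We write
\[
h=L\dt,\qquad \kappa=L^2\dt,\qquad m_2(P)=\int|x|^2dP .
\]
A convention is needed where $\nabla\hat\phi$ does not exist. Fix an optimal plan from the $M$ labelled particles to $\hat\gamma$ that is a vertex of the transport polytope. It has at most $M+N-1$ positive entries, so it splits fewer than $N$ particles. A particle $x$ sent entirely to one point $y\ne x$ moves a distance $h$ in the direction of $y$. This agrees with \eqref{eq:gpa} wherever the gradient exists. Any other particle without a gradient may make any move of length at most $h$.

By the \emph{large-sample limit} we mean $N\to\infty$ and $M/N\to\infty$, with $L$, $\dt$ and $n$ fixed. Taking $M\gg N$ is one of the strategies recommended in \cite[Section 4]{gu}.

\paragraph{The choice of time step}
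The Lipschitz-regularized flow formally tends to the Fokker--Planck equation as $L\to\infty$ \cite[Remark 3]{gu}. To tune the algorithm, \cite[Section 6]{gu} proposes $\dt\propto1/L$, by analogy with the Courant--Friedrichs--Lewy (CFL) condition for advection. A rigorous treatment for particles is left open there.

The difficulty is that the particles in \eqref{eq:gpa} never slow down: almost all of them jump by $h$ at every step. On the line, independent jumps of this size would add $h^2/(2\dt)=\kappa/2$ to the diffusion coefficient. The actual jumps are strongly dependent, because a particle that overshoots tends to be sent back. One could therefore hope that the extra diffusion cancels. We show that it cancels only in part, and that the smallest possible total diffusion coefficient is
\begin{equation}\label{eq:theta}
\vartheta(\kappa):=\frac\kappa2\coth\frac\kappa2=\frac\kappa2+\frac{\kappa}{e^\kappa-1}=1+\frac{\kappa^2}{12}+O(\kappa^4),\qquad\vartheta(0):=1 .
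\end{equation}

\paragraph{Main contributions}
\begin{enumerate}
\item \emph{The large-sample limit on the line.} For every atomless source in $\cP_1(\R)$, GPA converges to the iteration of an explicit map $S$ of Lax--Friedrichs type (Theorem~\ref{thm:sample}). This map differs from the forward Euler scheme for the population flow.

\item \emph{A sharp lower bound on the temperature.} Let $L\to\infty$ and $L^2\dt\to\kappa<\infty$, with sources of bounded second moment. Every limit of the iterates of $S$ solves
\[
\partial_tP=\partial_x(V'P)+\partial_{xx}(\Theta P),\qquad \vartheta(\kappa)\le\Theta(t,x)\le1+\kappa/2 ,
\]
and the lower bound is attained (Theorem~\ref{thm:temp}). So the Fokker--Planck equation is recovered exactly when $\kappa=0$, although the jump length $h$ tends to zero for every $\kappa$.

\item \emph{The error of the best source.} For $Q=\cN(0,1)$, the least $W_2$ error of $S$ at time $t$, over all sources, tends to $(\sqrt{\vartheta(\kappa)(1-e^{-2t})}-1)_+$ in the same limit (Theorem~\ref{thm:best}).

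\item \emph{Failure of the CFL rule.} Let $Q=\cN(0,I_d)$, and let the source have finite variance and be atomless if $d=1$ and singular if $d\ge2$. With $\dt=h/L$ and any fixed $h>0$, the large-sample second moment at a fixed positive time grows at least linearly in $L$ (Theorem~\ref{thm:cfl}). For $d\ge2$, a standard Gaussian source on a hyperplane also realizes the temperature $\vartheta(\kappa)$ in the normal direction.
\end{enumerate}

These results concern exact discriminators, and the large-sample limit is taken first, without a rate. They do not cover trained networks of fixed size or scarce data. We do not know whether the upper value $1+\kappa/2$ is attained, or whether $\kappa\to0$ suffices for general sources when $d\ge2$.

\paragraph{Related work}
Finiteness, first variations and sample complexity of Lipschitz-regularized divergences are studied in \cite{dupuis,birrell,chen}. The closest negative results on time stepping are due to Xu and Li \cite{xuli1,xuli2}. They construct sources for which forward Euler for the unregularized KL flow fails through loss of regularity, and they restore convergence by smoothing the functional. The obstruction found here survives Lipschitz regularization, applies on the line to every atomless source of finite variance, and has an optimal constant.

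On the positive side, Cavagnari, Savar\'e and Sodini \cite{css} prove $O(\sqrt{\dt})$ error bounds for explicit schemes driven by dissipative fields, under a bound on the velocities. The case $\kappa=0$ of Theorem~\ref{thm:temp} is in the spirit of that theory. Milne, Bilocq and Nachman \cite{milne} analyze descent along exact $W_1$ potentials until the step exceeds the shortest transport distance. We study the overshooting regime that follows.

The function $\vartheta$ is familiar as the fitting factor in the convection--diffusion schemes of Il'in and of Scharfetter and Gummel \cite{ilin,sg}. There it is built into a scheme on a given mesh. Here it is the extremal value for a mesh-free algorithm. In Section~\ref{sec:gauss} we also use the classical Lipschitz regularity of the directions of transport rays \cite{cfm}.

\section{The large-sample limit of GPA}\label{sec:sample}

In this section we identify the limit of \eqref{eq:gpa} on the line. Let $\phi$ and $\gamma$ belong to $(P,Q)$, and let $(X,Y)$ be an optimal coupling of $P$ and $\gamma$. Since $\gamma$ has the density $g=e^{\phi-V}$, the function $\phi$ is almost surely differentiable at $Y$. In every dimension, \eqref{eq:opt} gives
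\begin{equation}\label{eq:dir}
\nabla\phi(Y)=L\frac{X-Y}{|X-Y|}\quad\text{a.s.\ on }\{X\neq Y\}.
\end{equation}
Now let $d=1$, and write $F_\mu$ for the distribution function of $\mu$. The function $\phi$ is affine between $X$ and $Y$. For Lipschitz $\zeta$ this gives $(\zeta(X)-\zeta(Y))\phi'(Y)=\int_Y^X\zeta'\phi'$. The expectation of the right side depends only on the marginals. Evaluating it for the monotone coupling, we obtain
\begin{equation}\label{eq:flux}
E[\zeta(X)\phi'(Y)]=\int\zeta\phi'\,d\gamma+\int\zeta'\sigma\,dx,\qquad \sigma:=L|F_P-F_\gamma| .
\end{equation}
Define $SP$ to be the law of $X-h\xi$, where $\xi\in\{-1,1\}$ and $E[\xi\mid X,Y]=\phi'(Y)/L$. Equivalently,
\begin{equation}\label{eq:S}
\int\zeta\,dSP=E\left[\frac{\zeta(X-h)+\zeta(X+h)}2+\frac{\zeta(X-h)-\zeta(X+h)}{2L}\,\phi'(Y)\right].
\end{equation}
By \eqref{eq:flux}, $SP$ does not depend on the choice of optimal coupling.

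\begin{theorem}[Large-sample limit]\label{thm:sample}
Let $d=1$ and assume \eqref{eq:A}. The map $S$ is continuous on $(\cP_1,W_1)$. If $P_0\in\cP_1$ is atomless, then $W_1(\hat P_n,S^nP_0)\to0$ in probability in the large-sample limit, for every $n$.
\end{theorem}

\begin{remark}
The population Euler scheme $P\mapsto(I-\dt\,\phi')_\#P$ fixes $Q$. In contrast, $SQ$ is the average of the translates of $Q$ by $\pm h$. The difference arises because $\hat\phi'$ takes only the values $\pm L$ and converges only weakly to $\phi'$.
\end{remark}

The same data are used at every step, so we must exclude a correlation between the particles and the fine oscillations of $\hat\phi'$. We use the following two lemmas, proved in \ref{sm:sample}.

\begin{lemma}[Stability]\label{lem:stab}
In any dimension, suppose that $P_k\to P$ in $W_1$, that $Q_k\to Q$ weakly, and that $\sup_kE_{Q_k}[e^{2L|y|}]<\infty$. Then the normalized discriminators converge locally uniformly to $\phi$, and $\gamma_k\to\gamma$ in $W_1$. Moreover, \eqref{eq:opt} characterizes $\phi$ among the normalized functions in $\Gamma_L$.
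\end{lemma}

\begin{lemma}[Few sample points are nearly collinear]\label{lem:line}
For $u_1<\dots<u_m$, let $\nu$ be the maximum over affine functions $a$ of $\#\{j:|j-a(u_j)|\le2\}$. If the $u_j$ are the order statistics of an i.i.d.\ uniform sample from an interval, then $E[\nu]\le Cm^{5/6}$.
\end{lemma}

We also use the Vapnik--Chervonenkis (VC) inequality \cite[Chapters 3--4]{dl}. For a class of sets of VC dimension $v$ and an i.i.d.\ sample of size $m$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/m}$.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
For $\zeta\in C_c^1$, the right side of \eqref{eq:flux} is continuous in $P$ by Lemma~\ref{lem:stab}. Hence so is \eqref{eq:S}. Jumps are bounded, so first moments stay uniformly integrable, and $S$ is $W_1$-continuous.

All limits in the rest of the proof are in probability. For a finite signed measure $\mu$, put
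\[
\omega_K(\mu;x)=N\inf_{a\ \rm affine}\ \sup_{|z-x|\le K/N}|F_\mu(z)-a(z)| .
\]
Call a sequence $\mu_N$ \emph{flat} if $\int_{-R}^R\min\{1,\omega_K(\mu_N;x)\}\,dx\to0$ for all $K$ and $R$. Sums and translates of flat sequences are flat. So is any sequence with vanishing total variation, because $\int\omega_K(\mu;x)\,dx\le2K|\mu|(\R)$. We prove by induction on $n$ that $\hat P_n$ is flat and converges to $S^nP_0$.

\emph{Step 1: the initial particles.} Let $x$ be a point of differentiability of $F_{P_0}$, and let $I=[x-K/N,x+K/N]$. Then $\omega_K(P_0;x)\to0$ and $P_0(I)=O(1/N)$. Condition on the number of particles in $I$ and apply the VC inequality to half-lines. Together with the variance of that number, this gives
\[
E\,\omega_K(\hat P_0-P_0;x)\le CN\sqrt{P_0(I)/M}\to0 .
\]
Almost every $x$ is such a point, so $\hat P_0$ is flat. It converges to $P_0$ by the law of large numbers.

\emph{Step 2: the discriminator has few kinks.} Suppose that $\hat P_n$ is flat and converges to $P$. By Lemma~\ref{lem:stab}, $\hat\phi\to\phi$ locally uniformly and $\hat\gamma\to\gamma$. The function $\hat\phi$ is piecewise affine with slopes $\pm L$. Its kinks alternate between local maxima and local minima, and the minima are data points. We claim that only $o(N)$ kinks lie in $[-R,R]$.

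Fix $K\ge1$ and put $\eta=\frac13\min_{|x|\le R+1}e^{\phi(x)}$. Cover $[-R,R]$ by consecutive intervals $I$ of length $K/N$, and let $n_I$ count the data in $I$. Call $I$ \emph{good} if $F_{\hat P_n}$ is within $\eta/N$ of an affine function $a_I$ on the concentric interval of twice the length. On a bad interval, $\omega_{2K}(\hat P_n;\cdot)\ge\eta$. So there are $o(N)$ bad intervals. Since $E\sum_In_I^2=O(N)$, the Cauchy--Schwarz inequality shows that they contain $o(N)$ data.

Order the data and put $s_j=F_{\hat\gamma}(y_j)$. Suppose that $y_j$ is a local minimum in a good interval $I$. No transport segment contains a kink in its interior. Therefore $F_{\hat P_n}(y_j-)\le s_j$ and $s_{j-1}\le F_{\hat P_n}(y_j)$, which gives
\[
s_{j-1}-\eta/N\le a_I(y_j)\le s_j+\eta/N .
\]
For the data in $I$ we have $N(s_j-s_{j-1})=e^{\hat\phi(y_j)}=c_I(1+O(K/N))$, where all $c_I\ge2\eta$ with probability tending to one. Also $\max_In_I/N\to0$. Hence $Ns_j/c_I$ equals $j$ plus a constant depending on $I$, up to a uniform error $o(1)$. All the local minima in $I$ thus satisfy $|j-\tilde a_I(y_j)|\le2$ for one affine function $\tilde a_I$. Their number is at most $\nu_I$, the quantity in Lemma~\ref{lem:line} for the data in $I$. This bound depends on the data alone.

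Given $n_I$, the joint density of the data in $I$ is at most $(1+CK/N)^{n_I}$ times the uniform one. Moreover $E(1+CK/N)^{2n_I}\to1$ and $E\,n_I^2\le CK^2$, uniformly in $I$. Lemma~\ref{lem:line} and Cauchy--Schwarz give $E\nu_I\le CK^{5/6}$ for large $N$. Therefore $\limsup N^{-1}E\sum_I\nu_I\le CRK^{-1/6}$. Since $K$ is arbitrary, the claim follows.

\emph{Step 3: kinks carry little mass.} Step 2 and tightness show that $\hat\gamma(\text{kinks})\to0$. A particle that has never been at a kink lies in its initial coset modulo $h\mathbb Z$. These cosets are almost surely distinct, because $P_0$ is atomless. There are fewer than $2N$ kinks at each step, so $\hat P_n(\text{kinks})\le2N(n+1)/M\to0$.

\emph{Step 4: convergence.} Let $\zeta\in C_c^1$. The derivation of \eqref{eq:flux} applies to every transported pair whose endpoints are not kinks. By Step 3,
\[
\int\zeta\hat\phi'\,d\hat P_n=\int f\hat\phi'\,d\hat Q+L\int\zeta'|F_{\hat P_n}-F_{\hat\gamma}|\,dx+o(1),\qquad f:=\zeta e^\phi ,
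\]
where we set $\hat\phi'=-L$ at kinks. The second term on the right tends to $\int\zeta'\sigma$.

Fix $\epsilon>0$. With probability tending to one, $\hat\phi'=L(2\cdot1_U-1)$ on the support of $\zeta$, where $U$ is a union of at most $\epsilon N$ intervals. Such unions form a class of VC dimension at most $2\epsilon N$. We have
\[
\int_Uf\,d(\hat Q-Q)=\int f'(z)\,(\hat Q-Q)\big(U\cap(z,\infty)\big)\,dz,
\]
so the supremum of the absolute value of this expression over the class has expectation $O(\sqrt\epsilon)$. As $\epsilon$ is arbitrary, we may replace $\hat Q$ by $Q$ in the first term. It then tends to $\int\zeta\phi'd\gamma$, since $\hat\phi'\to\phi'$ weakly-$*$ in $L^\infty$.

By \eqref{eq:flux}, $\int\zeta\hat\phi'd\hat P_n\to E[\zeta(X)\phi'(Y)]$. Away from kinks, particles move by $-h\hat\phi'/L=\pm h$. Comparison with \eqref{eq:S} gives $\hat P_{n+1}\to SP$ weakly. Since jumps are bounded, the convergence also holds in $W_1$.

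\emph{Step 5: flatness.} Up to a measure of vanishing total variation, $\hat P_{n+1}$ is a sum of translates of the restrictions of $\hat P_n$ to $\{\hat\phi'=L\}$ and $\{\hat\phi'=-L\}$. If no kink lies within $K/N$ of $x$, each restriction satisfies $\omega_K(\cdot\,;x)\le\omega_K(\hat P_n;x)$. By Step 2, the other points of $[-R,R]$ have Lebesgue measure $o(1)$. So both restrictions are flat, and so is $\hat P_{n+1}$.
\end{proof}

\section{Lipschitz regularization and numerical temperature}\label{sec:temp}

We now let $L\to\infty$ in the map $S$, still with $d=1$. By a weak solution we mean a $W_1$-continuous curve that satisfies the equation when tested against every smooth $\zeta$ with $\zeta''$ compactly supported.

\begin{theorem}[Sharp lower bound on the temperature]\label{thm:temp}
Let $d=1$ and assume \eqref{eq:A}. Let $L_k\to\infty$ and $L_k^2\dt_k\to\kappa\in[0,\infty)$, and let $S_k$ be the corresponding maps. Let $P^k_0\to P_0$ weakly, with bounded second moments, and put $P_t^k=S_k^{\lfloor t/\dt_k\rfloor}P_0^k$.
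\begin{enumerate}
\item[(a)] Every subsequence has a further subsequence along which $P^k_t$ converges in $W_1$, locally uniformly in $t\ge0$. Each limit is a weak solution, starting from $P_0$, of
\begin{equation}\label{eq:pde}
\partial_tP_t=\partial_x(V'P_t)+\partial_{xx}(\Theta P_t)
\end{equation}
for a measurable function $\Theta$ with
\[
\frac\kappa2\coth\frac\kappa2\le\Theta(t,x)\le1+\frac\kappa2 .
\]
\item[(b)] Suppose that each $P_0^k$ is supported on a translate of $2h_k\mathbb Z$, where $h_k=L_k\dt_k$. Then the whole sequence converges to the solution with $\Theta\equiv\vartheta(\kappa)$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\kappa>0$, then $(\Theta-1)P_t$ is a nonzero finite measure, so its second derivative cannot vanish. Hence no limit solves the Fokker--Planck equation for $Q$. In case (b) the equilibrium density is proportional to $e^{-V/\vartheta(\kappa)}$. Any $P_0\in\cP_2$ can be rounded to the lattice. By continuity of $S_k$, the rounded sources can then be convolved with sufficiently narrow Gaussians without changing the limit. So the bound is also sharp for sequences of smooth sources, to which Theorem~\ref{thm:sample} applies.
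\end{remark}

The proof uses an a priori bound, proved in \ref{sm:temp}, and an inequality for a single step.

\begin{lemma}[Transport distances are $O(1/L)$]\label{lem:virial}
For $P\in\cP_2(\R^d)$ we have $LW_1(P,\gamma)+m_2(\gamma)\le C(1+m_2(P))$, where $C$ depends only on $V$. If $Q=\cN(0,I_d)$, then
\begin{equation}\label{eq:virialG}
2LW_1(P,\gamma)+m_2(\gamma)\le2d+m_2(P).
\end{equation}
\end{lemma}

In the rest of this section, $X(s)$ and $Y(s)$ are the left-continuous quantile functions of $P$ and $\gamma$, for $s\in(0,1)$. Put
\[
A(s)=\int_0^sX,\qquad B(s)=\int_0^sV'(Y),\qquad \Pi(s)=\int_0^s\phi'(Y),\qquad w(s)=g(Y(s)).
\]
Then $Y'=1/w$. Since $g'=(\phi'-V')g$, we have $\Pi=w+B$. Let $A^+$ be the analogue of $A$ for $SP$.

A smooth solution of \eqref{eq:pde} with constant $\Theta$ satisfies $-\partial_tA=\int_0^sV'(X)+\Theta/\partial_sX$. The next result is a one-sided version of this identity for $S$. It requires no regularity of $P$.

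\begin{proposition}[One-step inequality]\label{prop:step}
Let $P\in\cP_1(\R)$ and $J=[s_1,s_2]\subset(0,1)$. Suppose that $c:=L-\max_J|V'(Y)|>0$. Then
\[
\frac1{\dt}\int_J(A-A^+)\,ds\ \ge\ \int_JB\,ds+\vartheta(ch)\,\frac{|J|^2}{\Lambda},
\]
where $\Lambda=\max\{X(s_2)-X(s_1)+2h,\ Y(s_2)-Y(s_1)\}$.
\end{proposition}

The hyperbolic cotangent comes from the following inequality.

\begin{lemma}[Tent inequality]\label{lem:tent}
Let $v>0$ be absolutely continuous on a compact interval $I$, and let $c>0$. Suppose that $v'\ge c$ to the left of some point of $I$ and $v'\le-c$ to its right. If $\int_I1/v\le\ell$, then
\[
|I|^2\le\frac4c\tanh\Big(\frac{c\ell}4\Big)\int_Iv .
\]
\end{lemma}

\begin{proof}
Let $I_1$ and $I_2$ be the increasing and decreasing pieces, and put $\ell_i=\int_{I_i}1/v$. On $I_1$, let $a$ be the affine function of slope $c$ that has the same mean $\bar v$ as $v$. Then $v-a$ is nondecreasing and has mean zero. In particular $a\ge v>0$ at the left endpoint, so $a>0$ on $I_1$. Since $a^{-2}$ decreases, $\int_{I_1}(v-a)a^{-2}\le0$. The convexity inequality $1/v\ge1/a-(v-a)/a^2$ now gives
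\[
\ell_1\ge\int_{I_1}\frac1a=\frac2c\operatorname{artanh}\frac{c|I_1|}{2\bar v},
\qquad\text{that is,}\qquad |I_1|^2\le\frac2c\tanh\Big(\frac{c\ell_1}2\Big)\int_{I_1}v .
\]
The same bound holds on $I_2$ by reflection, and it is trivial for a piece of length zero. Add the square roots of the two bounds, and apply Cauchy--Schwarz and the concavity of $\tanh$ on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $F_\pm(x)=F_P(x\pm h)$. By the definition of $S$,
\begin{equation}\label{eq:LF}
F_{SP}=\frac{F_-+F_+}2+\frac{\Pi(F_+)-\Pi(F_-)}{2L}.
\end{equation}
This is a Lax--Friedrichs step \cite{lax} whose flux depends on $P$. Since $\Pi$ is $L$-Lipschitz, $F_-\le F_{SP}\le F_+$. On the window $W_x=(F_-(x),F_+(x)]$ define the tent
\[
\hat\Pi_x(s)=\min\big\{\Pi(F_-)+L(s-F_-),\ \Pi(F_+)+L(F_+-s)\big\}\ \ge\ \Pi(s).
\]
Checking the cases $s\le F_-$, $s\in W_x$ and $s>F_+$ in \eqref{eq:LF} gives
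\[
F_{SP}\wedge s=\frac{F_-\wedge s+F_+\wedge s}2+\frac{\Pi(F_+\wedge s)-\Pi(F_-\wedge s)}{2L}
+1_{W_x}(s)\,\frac{\hat\Pi_x(s)-\Pi(s)}{2L}.
\]
Subtract $F_P\wedge s$ and integrate over $x\in\R$. The left side becomes $A(s)-A^+(s)$. The first term on the right, minus $F_P\wedge s$, integrates to zero. The second integrates to $h\Pi(s)/L$. Finally, $s\in W_x$ exactly when $x-h<X(s)\le x+h$, and these $x$ form an interval of length $2h$. The terms containing $\Pi(s)$ therefore cancel, and
\begin{equation}\label{eq:u}
u(s):=\frac{A(s)-A^+(s)}{\dt}-B(s)=\frac1{2h}\int1_{W_x}(s)\,v_x(s)\,dx,\qquad v_x:=\hat\Pi_x-B\ge w>0 .
\end{equation}

On $W_x\cap J$, the slope of $v_x$ is first $L-V'(Y)\ge c$ and then $-L-V'(Y)\le-c$. So Lemma~\ref{lem:tent} applies with $\ell(x)=\int_{W_x\cap J}ds/w$. By Fubini's theorem,
\[
\int|W_x\cap J|\,dx=2h|J|,\qquad\int\ell(x)\,dx=2h\big(Y(s_2)-Y(s_1)\big)\le2h\Lambda .
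\]
The function $\ell$ vanishes outside an interval of length $\Lambda$. By Jensen's inequality, $\int\tanh(c\ell/4)\,dx\le\Lambda\tanh(ch/2)$. Integrate the square root of the tent inequality over $x$, and use Cauchy--Schwarz and \eqref{eq:u}. The result is
\[
(2h|J|)^2\le\frac4c\,\Lambda\tanh\Big(\frac{ch}2\Big)\cdot2h\int_Ju\,ds ,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
All estimates below are uniform on bounded time intervals. We omit the index $k$ when discussing a single step.

\emph{Step 1: compactness.} By \eqref{eq:dir}, integration by parts and \eqref{eq:A},
\[
E[X\phi'(Y)]\ge E[Y\phi'(Y)]=E[YV'(Y)]-1\ge-\beta-1 .
\]
Therefore
\begin{equation}\label{eq:m2}
m_2(SP)=m_2(P)-2\dt\,E[X\phi'(Y)]+h^2\le m_2(P)+C\dt .
\end{equation}
So $m_2(P^k_t)$ is bounded. By Lemma~\ref{lem:virial}, so are $m_2(\gamma_t^k)$ and $\int\sigma^k_t\,dx=L_kW_1(P_t^k,\gamma_t^k)$.

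Let $\zeta$ be smooth with $\zeta''$ compactly supported. Expand $\zeta(X-h\xi)$ to second order and apply \eqref{eq:flux} to $\zeta'$. We have $\int\zeta'\phi'd\gamma=\int(V'\zeta'-\zeta'')d\gamma$, and this last integrand is Lipschitz. Since $h\to0$ and $W_1(P,\gamma)\to0$, it follows that
\begin{equation}\label{eq:weak}
\frac1{\dt}\int\zeta\,d(SP-P)=\int\Big[\Big(1+\frac\kappa2\Big)\zeta''-V'\zeta'\Big]dP-\int\zeta''\sigma\,dx+o(1).
\end{equation}
The right side is bounded. The Arzel\`a--Ascoli argument and the moment bound give a subsequence converging in $W_1$, locally uniformly in time, to a continuous curve $P_t$.

Along a further subsequence, $\sigma_t^k\,dx\,dt$ converges vaguely on $(0,\infty)\times\R$ to a measure $\Sigma\ge0$. Write $\mathbf P=P_t(dx)\,dt$ and
\[
\cM=(1+\kappa/2)\mathbf P-\Sigma .
\]
By \eqref{eq:weak}, equation \eqref{eq:pde} holds with $\cM$ in place of $\Theta\mathbf P$. By the Radon--Nikodym theorem, part (a) follows once we show that $\cM\ge\vartheta\mathbf P$, where $\vartheta=\vartheta(\kappa)$.

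\emph{Step 2: the inequality in quantile variables.} Let $F_t$ and $X_t$ be the distribution and quantile functions of $P_t$. Put $A_t(s)=\int_0^sX_t$ and $B_t(s)=\int_0^sV'(X_t)$. Both $X^k_t$ and $Y_t^k$ converge to $X_t$ in $L^1(0,1)$, so $A^k\to A$ and $B^k\to B$ uniformly.

Fix $J=[s_1,s_2]\subset(0,1)$. The moment bounds make $X_t^k$ and $Y_t^k$ uniformly bounded on $J$. In Proposition~\ref{prop:step} we thus have $ch\to\kappa$, and $\Lambda$ is bounded. By monotonicity, $\limsup_k\Lambda\le X_t(s_2+)-X_t(s_1-)$ for each $t$.

For $\lambda>0$, use the inequality $|J|^2/\Lambda\ge2\lambda|J|-\lambda^2\Lambda$. Sum the proposition over the steps between $t_1$ and $t_2$, and apply Fatou's lemma:
\[
\int_J(A_{t_1}-A_{t_2})\,ds\ge\int_{t_1}^{t_2}\Big[\int_JB_t\,ds+2\vartheta\lambda|J|-\vartheta\lambda^2\big(X_t(s_2+)-X_t(s_1-)\big)\Big]dt .
\]
This holds on every rectangle. Divide by the area and let the rectangles shrink. In the sense of distributions on $(0,\infty)\times(0,1)$, we obtain
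\begin{equation}\label{eq:lagr}
-\partial_tA\ge B+\vartheta\,(2\lambda-\lambda^2\partial_{ss}A)\qquad\text{for every }\lambda>0 .
\end{equation}

\emph{Step 3: return to the space variable.} Let
\[
H(t,x)=\int(x-y)_+\,dP_t(y)=\max_{0\le s\le1}\{sx-A_t(s)\}.
\]
Test the equation of Step 1 with $\zeta(y)=\int\psi(x)(x-y)_+dx$, where $\psi\in C_c^\infty$. Since $B_t(F_t(x))=\int_{(-\infty,x]}V'dP_t$, this gives
\begin{equation}\label{eq:H}
\partial_tH=\cM+B_t(F_t),\qquad\partial_{xx}H=\mathbf P .
\end{equation}
Let $A^\delta$ and $B^\delta$ be mollifications in $(t,s)$ at radius $\delta/2$. They satisfy \eqref{eq:lagr} pointwise for $t>\delta$ and $\delta\le s\le1-\delta$. Letting $\lambda\to\infty$ shows that $A^\delta_{ss}>0$. The choice $\lambda=1/A^\delta_{ss}$ then gives $-A^\delta_t\ge B^\delta+\vartheta/A^\delta_{ss}$, where subscripts on $A^\delta$ denote derivatives.

Put $H^\delta(t,x)=\max_{\delta\le s\le1-\delta}\{sx-A^\delta(t,s)\}$. The maximizer $F^\delta=\partial_xH^\delta$ is unique and locally Lipschitz. Almost everywhere, $\partial_xF^\delta$ equals $1/A^\delta_{ss}(t,F^\delta)$ or $0$. Hence
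\[
\partial_tH^\delta=-A^\delta_t(t,F^\delta)\ge B^\delta(t,F^\delta)+\vartheta\,\partial_{xx}H^\delta .
\]
The functions $A$ and $B$ are continuous on $[0,\infty)\times[0,1]$. So, as $\delta\to0$, $H^\delta\to H$ locally uniformly. By convexity, $F^\delta\to F$ almost everywhere. Therefore $\partial_tH\ge B_t(F_t)+\vartheta\,\partial_{xx}H$. By \eqref{eq:H} this says $\cM\ge\vartheta\mathbf P$, which proves (a).

\emph{Step 4: sharpness.} In case (b), every iterate $P$ is supported on a translate of $2h\mathbb Z$. Let $r(y)\le h$ be the distance from $y$ to that lattice, so that $|X-Y|\ge r(Y)$. For $0\le\psi\in C_c^1$,
\[
\int\psi\sigma\,dx=L\,E\int_{X\wedge Y}^{X\vee Y}\psi\ \ge\ L\,E[r(Y)\psi(Y)]-Lh^2\|\psi'\|_\infty .
\]
Let $I$ be an interval that joins a lattice point to an adjacent midpoint and meets the support of $\psi$. On all such intervals $|(\log g)'|\le c':=L+C$. So $g\,e^{c'r}$ is a nondecreasing function of $r$ on $I$, and
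\[
E[r(Y)\mid Y\in I]\ge\frac{\int_0^hre^{-c'r}dr}{\int_0^he^{-c'r}dr}=\frac1{c'}\Big(1-\frac{c'h}{e^{c'h}-1}\Big).
\]
Here $L/c'\to1$ and $c'h\to\kappa$, and $\psi$ varies by $O(h)$ on $I$. Summing over $I$ gives $\Sigma\ge(1-\frac\kappa{e^\kappa-1})\mathbf P$, where the fraction is read as $1$ if $\kappa=0$. By \eqref{eq:theta}, $\cM\le\vartheta\mathbf P$. Thus $\Theta\equiv\vartheta$.

A Fokker--Planck equation with constant diffusion and globally Lipschitz drift has a unique probability solution for each initial law \cite[Chapter 9]{bkrs}. Hence the whole sequence converges.
\end{proof}

\section{Gaussian targets: optimal error and the CFL rule}\label{sec:gauss}

In this section $Q=\cN(0,I_d)$. Let $P\in\cP_2$, and let $(X,Y)$ be any optimal coupling of $P$ and $\gamma$. By \eqref{eq:dir}, integration by parts and \eqref{eq:virialG},
\[
E[X\cdot\nabla\phi(Y)]=LW_1(P,\gamma)+m_2(\gamma)-d\le m_2(P)+d .
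\]
Suppose that $P^+$ is obtained by moving $X$ a distance exactly $h$, with conditional mean displacement $-\dt\,\nabla\phi(Y)$. This includes $P^+=SP$ when $d=1$. Expanding the square as in \eqref{eq:m2} gives
\begin{equation}\label{eq:rec}
m_2(P^+)\ge(1-2\dt)\,m_2(P)+\dt\,(L^2\dt-2d).
\end{equation}

We first optimize the error over all sources, which may depend on $L$.

\begin{theorem}[Error of the best source]\label{thm:best}
Let $Q=\cN(0,1)$, fix $\kappa,t>0$, and take $\dt=\kappa/L^2$. Then
\[
\lim_{L\to\infty}\ \inf_{P_0\in\cP_2}W_2\big(S^{\lfloor t/\dt\rfloor}P_0,\,Q\big)=\Big(\sqrt{\vartheta(\kappa)(1-e^{-2t})}-1\Big)_+ .
\]
The infimum is unchanged if $P_0$ is required to have a smooth positive density.
\end{theorem}

\begin{remark}
As $t\to\infty$, the error tends to $\sqrt{\vartheta(\kappa)}-1=\kappa^2/24+O(\kappa^4)$. In this regime, a small long-time error $\epsilon$ therefore requires at least $(1+o(1))L^2/\sqrt{24\epsilon}$ steps per unit time, whatever the source.
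\end{remark}

\begin{proof}
For the lower bound, it suffices to consider $L_k\to\infty$ and sources whose errors at time $t$ are bounded. By \eqref{eq:rec},
\[
m_2(S^nP_0)+1\ge(1-2\dt)^n(m_2(P_0)+1),
\]
so these sources have bounded second moments. Theorem~\ref{thm:temp}(a) thus applies along a subsequence. Test \eqref{eq:pde} with approximations $\zeta$ of $x^2$ such that $\zeta(0)=\zeta'(0)=0$ and $0\le\zeta''\le2$. Dominated convergence gives $\frac d{dt}m_2(P_t)\ge2\vartheta-2m_2(P_t)$, so $m_2(P_t)\ge\vartheta(1-e^{-2t})$. Now use $W_2(P_t,Q)\ge\sqrt{m_2(P_t)}-1$ and the lower semicontinuity of $W_2$.

For the upper bound, choose $v\ge0$ such that
\[
ve^{-2t}+\vartheta(1-e^{-2t})=\max\{1,\vartheta(1-e^{-2t})\},
\]
and round $\cN(0,v)$ to $2h\mathbb Z$. By Theorem~\ref{thm:temp}(b), the law at time $t$ converges to the centered Gaussian with the displayed variance. By \eqref{eq:dir},
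\[
E[X^3\phi'(Y)]\ge E[Y^3\phi'(Y)]=E[Y^4-3Y^2]\ge-9/4 .
\]
So the fourth moment increases by at most $C\dt$ per step, and the convergence holds in $W_2$.

Finally, fix $L$ and $n$, and convolve any $P_0\in\cP_2$ with a Gaussian of vanishing variance. The $n$-th iterates converge to $S^nP_0$ in $W_1$, by continuity of $S$. Since jumps are bounded, they also converge in $W_2$.
\end{proof}

The next theorem holds for fixed $L$ and $\dt$, in any dimension.

\begin{theorem}[Failure of the CFL rule]\label{thm:cfl}
Let $Q=\cN(0,I_d)$ and $\dt\le1/2$. Let $P_0\in\cP_2$ be atomless if $d=1$, and singular with respect to Lebesgue measure if $d\ge2$. In the large-sample limit the following hold for every $n$.
\begin{enumerate}
\item[(a)] For each $\epsilon>0$, with probability tending to one,
\[
m_2(\hat P_n)\ge\Big(\frac{L^2\dt}2-d\Big)\big(1-(1-2\dt)^n\big)-\epsilon .
\]
\item[(b)] If $d\ge2$ and $P_0=\mu\otimes\cN(0,I_{d-1})$ with $\mu$ singular, then $\hat P_n\to S^n\mu\otimes\cN(0,I_{d-1})$ in $W_1$, in probability. Here $S$ is the map for $\cN(0,1)$.
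\end{enumerate}
\end{theorem}

\begin{remark}
Under the rule $\dt=h/L$ with $h$ fixed, the bound in (a) at time $t$ is asymptotic to $\frac12Lh(1-e^{-2t})$ as $L\to\infty$. The second moment of the target is $d$. In (b), take $\mu=\delta_0$ and apply Theorem~\ref{thm:temp}(b). The first coordinate then has the limit law $\cN(0,\vartheta(\kappa)(1-e^{-2t}))$. So in every dimension, every $\kappa>0$ produces a bias for some source.
\end{remark}

For $x\ne y$, put $T(x,y)=x-h(x-y)/|x-y|$. The following lemma, proved in \ref{sm:gauss}, shows that singular measures stay singular.

\begin{lemma}\label{lem:null}
If $\phi\in\Gamma_L$ and $Z\subset\R^d$ is Lebesgue null, then so is
\[
\{T(x,y):x\in Z,\ y\ne x,\ \phi(x)-\phi(y)=L|x-y|\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cfl}]
For $d=1$, combine Theorem~\ref{thm:sample}, inequality \eqref{eq:rec} and the lower semicontinuity of $m_2$.

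Let $d\ge2$. By the subsequence criterion for convergence in probability, it suffices to treat deterministic sequences for which $\hat P_0\to P_0$ in $W_1$ and $\hat Q$ satisfies the hypotheses of Lemma~\ref{lem:stab}. Suppose that, along a subsequence, $\hat P_n$ converges in $W_1$ to a singular measure $P_n\in\cP_2$. Along a further subsequence, the vertex plans $\hat\pi_n$ converge weakly to a coupling $\pi_n$ of $P_n$ and $\gamma_n$. It is optimal, because the optimal costs converge and the cost is lower semicontinuous.

The marginals of $\pi_n$ are mutually singular, so $\pi_n$ gives no mass to the diagonal. Hence the diagonal mass of $\hat\pi_n$ tends to zero. The split particles have mass at most $N/M\to0$. All other particles move by $T$, which is continuous off the diagonal. Therefore $\hat P_{n+1}\to P_{n+1}:=T_\#\pi_n$ weakly, and also in $W_1$. By Lemma~\ref{lem:null}, $P_{n+1}$ is singular, so the argument can be repeated.

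By \eqref{eq:dir}, $T(X,Y)=X-\dt\,\nabla\phi(Y)$. So \eqref{eq:rec} holds at each step of every limit sequence $(P_n)$. Iterating it and using the lower semicontinuity of $m_2$ proves (a).

For (b), write $x=(x_1,x')$, and let $\phi_1$ and $\gamma^1$ belong to $(\mu,\cN(0,1))$. The function $\phi(x)=\phi_1(x_1)$ satisfies \eqref{eq:opt} with $\gamma=\gamma^1\otimes\cN(0,I_{d-1})$. By Lemma~\ref{lem:stab} it is the discriminator. Every optimal coupling thus satisfies $\phi_1(X_1)-\phi_1(Y_1)=L|X-Y|$, which forces $X'=Y'$.

Given $X'$, the pair $(X_1,Y_1)$ is then an optimal coupling of $\mu$ and $\gamma^1$, with $|\phi_1'(Y_1)|=L$. Hence $X_1-\dt\,\phi_1'(Y_1)$ has conditional law $S\mu$, and $P_1=S\mu\otimes\cN(0,I_{d-1})$. The measure $S\mu$ is dominated by the sum of two translates of $\mu$, so it is singular. Induction identifies every limit $P_n$.
\end{proof}

\section*{Supplementary Materials}
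\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}
\renewcommand{\theHsection}{SM\arabic{section}}

\section{Proofs for Section~\ref{sec:sample}}\label{sm:sample}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Suppose that a normalized $\phi\in\Gamma_L$ satisfies \eqref{eq:opt}. For any $\psi\in\Gamma_L$, Jensen's inequality gives
\[
E_P[\psi]-\log E_Q[e^\psi]\le E_P[\psi]-E_\gamma[\psi-\phi]\le LW_1(P,\gamma)+E_\gamma[\phi]=E_P[\phi].
\]
So $\phi$ is a maximizer. It is unique because $Q$ has full support.

The functions $\phi_k-\phi_k(0)$ are locally uniformly precompact and are bounded in absolute value by $L|y|$. Consider a convergent subsequence. By the exponential moment bound, the normalizing constants converge, the limit $\tilde\phi$ of $\phi_k$ is normalized, and $\gamma_k\to e^{\tilde\phi}Q$ in $W_1$. The identity \eqref{eq:opt} passes to the limit, so $\tilde\phi=\phi$.
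\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
For $i<j<k$, put $\theta=(u_j-u_i)/(u_k-u_i)$. Every affine $a$ satisfies $a(u_j)=(1-\theta)a(u_i)+\theta a(u_k)$. If the three indices are counted by the same $a$, then
\[
\Big|\theta-\frac{j-i}{k-i}\Big|\le\frac4{k-i}.
\]
The variable $\theta$ has the log-concave law ${\rm Beta}(j-i,k-j)$. Its variance is at least $b/(3(k-i)^2)$, where $b=\min\{j-i,k-j\}$. A log-concave density on the line is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{lv}. So the displayed event has probability at most $8\sqrt{3/b}$. Summing over triples gives $E\binom\nu3\le Cm^{5/2}$. Since $6\binom\nu3\ge(\nu-2)_+^3$, the claim follows from Jensen's inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:temp}}\label{sm:temp}

\begin{proof}[Proof of Lemma~\ref{lem:virial}]
It suffices to show, for some optimal coupling, that
\begin{equation}\label{eq:virial}
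L\,E|X-Y|\le d+E[(X-Y)\cdot\nabla V(Y)].
\end{equation}
Indeed, the first claim then follows from \eqref{eq:A}, the bound $|\nabla V(y)|\le C(1+|y|)$ and Young's inequality. The second follows from $2(X-Y)\cdot Y\le|X|^2-|Y|^2$.

Let $d=1$, and use the quantile functions. The function $w=g(Y)\ge0$ vanishes at $0$ and $1$, and $w'=(\phi'-V')(Y)\in L^2(0,1)$. Since $X$ is nondecreasing, integration by parts gives $\int_0^1Xw'\le0$, first for truncations of $X$ and then for $X$ itself. Also $\int_0^1Yw'=\int yg'(y)\,dy=-1$. Thus $E[(X-Y)(\phi'-V')(Y)]\le1$, which is \eqref{eq:virial} by \eqref{eq:dir}.

Let $d\ge2$. Both claims of the lemma pass to $W_2$ limits of $P$, by Lemma~\ref{lem:stab} and the lower semicontinuity of $m_2$. So we may assume that $P$ is supported on finitely many points $x_i$. The cell
\[
C_i=\{y:\phi(x_i)-\phi(y)=L|x_i-y|\}
\]
is star-shaped about $x_i$. Two cells meet only within a level set of $|y-x_i|-|y-x_j|$, which is null because $d\ge2$. Hence $X=x_i$ almost surely on $\{Y\in C_i\}$, and the cells cover $\gamma$-almost every point.

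Let $e$ be a unit vector, and let $\rho(e)\in[0,\infty]$ be the length of the ray $y=x_i+re$ inside $C_i$. Along this ray,
\[
0\le\int_0^{\rho(e)}\partial_r(r^dg)\,dr=\int_0^{\rho(e)}\big[d-Lr-(y-x_i)\cdot\nabla V(y)\big]\,g(y)\,r^{d-1}dr .
\]
Integrating over $e$ and summing over $i$ gives \eqref{eq:virial}.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}\label{sm:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Put $u=\phi/L$. For $\epsilon>0$, let $\cR_\epsilon$ be the closed set of points $z$ such that $u(z+\epsilon e)-u(z-\epsilon e)=2\epsilon$ for some unit vector $e$. Comparing $u$ with the cones based at $z\pm\epsilon e$ gives
\[
|u(z')-u(z)-e\cdot(z'-z)|\le\frac{|z'-z|^2}{2\epsilon}\qquad\text{for all }z' .
\]
So $e=\nabla u(z)$. Now take $z,z'\in\cR_\epsilon$ and $|v|=|z-z'|$. Use the expansion about $z$ at the points $z'$ and $z'+v$, and the expansion about $z'$ at $z'+v$. Together they give $|(\nabla u(z)-\nabla u(z'))\cdot v|\le3|v|^2/\epsilon$. Thus $\nabla u$ is Lipschitz on $\cR_\epsilon$.

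The sets $\cR'_\epsilon=\cR_\epsilon\setminus\bigcup_{\epsilon'>\epsilon}\cR_{\epsilon'}$ are pairwise disjoint, so all but countably many of them are null. Choose $\epsilon_k\downarrow0$ such that each $\cR'_{\epsilon_k}$ is null.

Let $(x,y)$ be as in the statement, and put $e=(x-y)/|x-y|$. Choose $k$ with $2\epsilon_k<|x-y|$. Then $z=x-\epsilon_ke$ lies in $\cR_{\epsilon_k}$, and $\nabla u(z)=e$. If $z\in\cR'_{\epsilon_k}$, write $T(x,y)=z+(\epsilon_k-h)\nabla u(z)$. Otherwise the ray through $z$ extends beyond $x$. In that case $x\in Z\cap\cR_{\epsilon_l}$ for some $l$, and $T(x,y)=x-h\nabla u(x)$. The set in the statement is therefore covered by countably many Lipschitz images of null sets.
\end{proof}

\end{document}
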